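\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Portfolio optimization with two quasiconvex risk measures:\\ how many convex programs, at what precision?}
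\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of minimizing a quasiconvex risk measure under a constraint on a second one is usually reduced to a sequence of convex programs by bisection. We determine, up to logarithmic factors, the worst-case cost of the best such reduction. Suppose that the optimal value lies in a known unit interval, that the objective is Lipschitz in the portfolio weights, and that the constraint is accessed only through a convex solver. If the constraint may be used $k$ times in total, then the solver precision needed for an $\eps$-optimal portfolio is $\eps^{-1/k}$ bits, up to powers of $\log(1/\eps)$. First, we attain this bound with one explicit convex program that contains $k$ copies of the constraint. This construction extends to all lower semicontinuous quasiconvex risk measures if a small error in the portfolio is allowed. Next, we prove the lower bound for all adaptive and randomized reductions, which may use arbitrary continuous convex objectives with values in $[0,1]$, perspective transformations and dual certificates. It holds for one law-invariant risk measure in a market with five assets. In particular, at precision $\log^a(1/\eps)$ with fixed $a\geq3$, the optimal number of uses of the constraint in the worst case is of order $\log(1/\eps)/\log\log(1/\eps)$.\\[5pt]
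\textbf{Keywords and phrases:} portfolio optimization, quasiconvex risk measure, convex reformulation, bisection method, oracle complexity\\[5pt]
\textbf{Mathematics Subject Classification (2020):} 90C25, 90C26, 90C32, 90C60, 91G10, 91G70.
\end{abstract}

\section{Introduction}\label{intro}

The theory of risk measures began with the coherent functionals of \citet{artzner} and was later extended to convex ones; see \citet[Chapter~4]{fs}. \citet{cerreia} and \citet{dk} observed that a preference for diversification requires only quasiconvexity. This last extension has a computational price: minimizing a quasiconvex risk measure over a convex set of portfolios is no longer a convex program.

The price is visible in \citet{ararat}, which extends the coherent model of \citet{akturk}. There, a portfolio manager minimizes a principal risk measure while a regulator bounds a secondary one. If the principal risk measure is convex, then, under some technical conditions, an optimal portfolio is a Lagrange multiplier of a single dual problem. If it is only quasiconvex, then an $\eps$-optimal portfolio is found by bisection, that is, from about $\log_2(1/\eps)$ convex problems, each chosen after the previous one has been solved. Bisection is also the method used for acceptability indices in \citet{krc} and for general quasiconvex programs in \citet{agrawal}. It is natural to ask whether this many convex problems are needed, and whether they must be solved one after another.

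Earlier work answers these questions for special objectives or special subproblems. A ratio of a nonnegative convex function and a positive concave one is minimized by one convex program, through the transformation of \citet{cc} and \citet{schaible}; see \citet{xia} for a survey of such reformulations. A general quasiconvex function cannot be made convex by an increasing change of scale \citep{definetti,fenchel}. Approximate convexification is possible \citep{kannai,mascolell}, but the natural construction multiplies the slope at each of $1/\eps$ levels and so produces numbers with about $1/\eps$ digits. The methods of \citet{dinkelbach} and \citet{cfs} can improve on bisection for fractional programs. Recently, \citet{wcx} showed that the best worst-case error for one ratio after $k$ parametric subproblems is $\exp(-k\log k+O(k))$. A lower bound of this kind depends on the form of the subproblems, since a single convex--concave ratio is handled by one convex program of another form. We know of no earlier lower bound that allows arbitrary convex subproblems.

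The aim of the present paper is to answer both questions without prescribing the form of the subproblems. We count two resources. One is the total number $k$ of copies of the regulator's constraint in the programs that are solved. The other is the number $b$ of bits of precision guaranteed by the solver, each objective being continuous, convex and normalized to take values in $[0,1]$. For a Lipschitz principal risk with optimal value in $[0,1]$, we show that the least sufficient precision is, in the worst case,
\[
b=\eps^{-1/k}\quad\text{up to powers of }\log(1/\eps).
\]
The upper bound is attained by a single convex program, while the lower bound holds for adaptive and randomized reductions. Hence, the two resources can be exchanged at a definite rate, and adaptivity changes the worst-case precision by at most logarithmic factors. At polylogarithmic precision, the number of uses of the constraint in bisection can be reduced by a factor of order $\log\log(1/\eps)$, and in general by no more.

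The proofs draw on several known ideas. Exponential weighting of sublevel sets belongs to the approximate convexification mentioned above. Encoding a computation in one optimization problem goes back to \citet{dlr}. Geometrically decreasing weights serve this purpose for nonconvex quadratic programs in \citet{fghs}, and lifts of logarithmic size appear in \citet{btn}. Here, the computation involves two arbitrary risk measures and the objective has to remain convex. The lower bound uses nested perturbations in the tradition of \citet{ny}, a counting argument similar to the fooling sets of communication complexity, and a snowflake curve of \citet{assouad}. Its main step is to play the monotonicity of subdifferentials against a large family of supporting hyperplanes of acceptance sets, any two of which violate monotonicity.

We proceed as follows. Section~\ref{setup} fixes the notation. Section~\ref{problem} states the portfolio problem and defines reductions to convex programs. In Section~\ref{upper}, we construct the single convex program (Theorem~\ref{thm1}) and its dual. In Section~\ref{lower}, we prove the lower bound (Theorem~\ref{thm2}) and combine the two results (Corollary~\ref{tradeoff}). Section~\ref{examples} treats cash-subadditive risk measures and maxima of linear ratios.

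\section{Quasiconvex risk measures}\label{setup}

We write $|\cdot|$ for the Euclidean norm and $\1$ for the vector of ones. Inequalities between vectors are componentwise. Fix a probability space and conjugate exponents $p,q\in[1,+\infty]$. The space $L^p$ carries its norm topology if $p<+\infty$ and its weak$^\ast$ topology otherwise.

A functional $\rho\colon L^p\to[-\infty,+\infty]$ is a \emph{quasiconvex risk measure} if $Y_1\leq Y_2$ implies $\rho(Y_1)\geq\rho(Y_2)$ and all the acceptance sets
\[
\A^t\coloneqq\{Y\in L^p\mid\rho(Y)\leq t\},\quad t\in\R,
\]
are convex. It is a \emph{convex risk measure} if, in addition, it is convex and $\rho(Y+m)=\rho(Y)-m$ for all $m\in\R$. It is \emph{law-invariant} if $\rho(Y)$ depends only on the distribution of $Y$. A real-valued convex risk measure is $1$-Lipschitz for the supremum norm.

The \emph{minimal penalty function} of $\rho$ is $\alpha(V,t)\coloneqq\sup_{Y\in\A^t}\E[-VY]$, where $V\in L^q_+$ and $t\in\R$. If $\rho$ is lower semicontinuous and $\A^t\neq\emptyset$, then separation and monotonicity give
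\begin{equation}\label{indicator}
\sup_{V\in L^q_+}\bigl(\E[-VY]-\alpha(V,t)\bigr)=\begin{cases}0&\text{if }Y\in\A^t,\\+\infty&\text{otherwise}.\end{cases}
\end{equation}

\section{Portfolio optimization problem and convex reductions}\label{problem}

Let $X=(X_1,\ldots,X_n)^\T$ be a vector of asset returns in $L^p$, and let $\W\coloneqq\{w\in\R^n_+\mid\1^\T w=1\}$. Let $\rho_1,\rho_2$ be lower semicontinuous quasiconvex risk measures, and put $g_j(w)\coloneqq\rho_j(w^\T X)$. For $r\in\R$, the problem of \citet{ararat} is
\begin{equation}
\text{minimize }\ g_1(w)\quad\text{subject to }\ w\in\CC\coloneqq\{w\in\W\mid g_2(w)\leq r\}.\tag{$\PP(r)$}
\end{equation}
Its optimal value is denoted by $p(r)$. As in the bisection method, we suppose that finite bounds on $p(r)$ are known. After an affine rescaling of $\rho_1$, this becomes the following assumption, which is in force throughout.

\begin{assumption}\label{bracket}
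It holds $p(r)\in[0,1]$.
\end{assumption}

The set $\CC$ is then nonempty, convex and compact, and $(\PP(r))$ has an optimal solution.

We next say what it means to solve $(\PP(r))$ by convex programming. To include transformations of Charnes--Cooper type, we allow portfolios to be scaled. For $s_0\in[0,1]$, let
\[
\W_{s_0}\coloneqq\{sw\mid s\in[s_0,1],\ w\in\W\},\qquad\CC_{s_0}\coloneqq\{sw\mid s\in[s_0,1],\ w\in\CC\}.
\]

\begin{definition}\label{program}
A \emph{convex program of width $m$} consists of a number $s_0\in[0,1]$ and a continuous convex function $F\colon\W_{s_0}^m\to[0,1]$, to be minimized over $\CC_{s_0}^m$. For $b\geq1$, a \emph{$b$-bit solver} for $\CC$ is a rule that answers each such program with a point $z=(z_1,\ldots,z_m)\in\CC_{s_0}^m$ and vectors $v_1,\ldots,v_m\in\R^n$ such that $v_i^\T w\geq0$ for all $i$ and all $w\in\CC$, and
\begin{equation}\label{certificate}
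F(z)\leq2^{-b}+\min_{z'\in\W_{s_0}^m}\Bigl(F(z')-\sum_{i=1}^mv_i^\T z_i'\Bigr).
\end{equation}
\end{definition}

The vectors $v_i$ form a dual certificate: \eqref{certificate} implies that $F(z)$ exceeds the optimal value by at most $2^{-b}$. The normalization of $F$ gives $b$ its meaning. For a fixed feasible set, the usual iteration bounds of cutting-plane methods are linear in $b$.

Auxiliary variables that range over a compact convex set can be minimized out, so they are free of charge. Side constraints that do not involve $\rho_2$ can be imposed, up to a tolerance, by penalties. A bisection step or a Dinkelbach step carried out at finite precision is a program of width one.

\begin{definition}\label{reduction}
A \emph{reduction of total width $k$} is a procedure that submits convex programs to a solver, with widths adding up to at most $k$, and then produces an output. It knows $\rho_1$ and $X$, has unlimited computing power, may use random numbers, and may choose each program in view of the earlier answers. It has no other access to $\rho_2$. It \emph{succeeds with accuracy $\eps$} if its output is a portfolio $w\in\CC$ with $g_1(w)\leq p(r)+\eps$.
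\end{definition}

\section{Solving the problem by a single convex program}\label{upper}

In this section, we impose no further condition on $\rho_1$ or $\rho_2$. The principal risk measure enters through a family of functions that measure the violation of its sublevel sets.

\begin{definition}\label{gauge}
A \emph{gauge} for $g_1$ is a family $(\phi_t)_{t\in\R}$ of continuous convex functions from $\W$ to $[0,1]$, nonincreasing in $t$, such that $\phi_t\equiv1$ for $t<0$, $\phi_t\equiv0$ for $t>2$, and
\[
\phi_t(w)=0\iff g_1(w)\leq t,\qquad t\in[0,2],\ w\in\W.
\]
\end{definition}

A gauge always exists. For $t\in[0,2]$, let $\phi_t$ be half the distance to the closed convex set $\{w\in\W\mid g_1(w)\leq t\}$, with $\phi_t\equiv1$ if this set is empty. We call this the \emph{distance gauge}. A gauge expressed in units of cash is given in Section~\ref{cash}.

\subsection{First main result: establishing approximate optimality}

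Fix a gauge, tolerances $\eps\in(0,\frac12]$ and $\eta\in(0,1)$, and an integer $1\leq k\leq\log_2(1/\eps)$. Put
\begin{gather*}
B\coloneqq\eps^{-1/k}\geq2,\qquad L\coloneqq\log\frac{24^{k+1}}{\eta^2},\qquad\beta\coloneqq e^{-(B+1)L},\qquad M\coloneqq\frac{L^2}{\eps^2},\qquad\mu\coloneqq\frac{\beta}{40M},\\
\eps_j\coloneqq B^{-j},\qquad\Delta_j\coloneqq\frac{\eps_j}{L},\qquad\eta_j\coloneqq24^je^{-L}.
\end{gather*}
Thus, $\eps_k=\eps$, $\eta_{k+1}=\eta^2$, and $1\leq\Delta_j^{-2}\leq M$ for $1\leq j\leq k$.

Let $\psi(s)\coloneqq\log(1+e^s)$ and $\sigma\coloneqq\psi'=1-e^{-\psi}$. We will use the elementary inequalities
\begin{equation}\label{soft1}
\sigma(s)\leq\psi(s)\leq e^s,\qquad\psi(s+\log2)\leq2\psi(s),\qquad\sigma(s-1)\geq\sigma(s)/e,
\end{equation}
together with
\begin{equation}\label{soft2}
e^s\leq2\psi(s)\quad\text{and}\quad\sigma(s)\geq\psi(s)/2\qquad\text{whenever }\psi(s)\leq1.
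\end{equation}

The variables of the program are $k$ portfolios $w_1,\ldots,w_k$ and $k$ risk levels $\theta_1,\ldots,\theta_k$. We set $\theta_0\coloneqq1$. For $j\in\{1,\ldots,k\}$, define
\begin{align*}
G_j(\theta,w)&\coloneqq\max_{t\in\Delta_j\mathbb{Z}}\ \sigma\Bigl(\frac{t-\theta}{\Delta_j}-L\Bigr)\,\phi_t(w)^2,\\
\Psi_j&\coloneqq\max\Bigl\{\beta,\ G_j(\theta_{j-1},w_j),\ \eta_j\,\psi\Bigl(\frac{\theta_j-\theta_{j-1}}{\Delta_j}-L\Bigr)\Bigr\}.
\end{align*}
Only the finitely many grid points in $[-\Delta_j,2]$ matter in the first maximum. With $\Psi_{k+1}\coloneqq0$ and $H_j\coloneqq M(3-\theta_{j-1})^2+\Psi_j$ for $1\leq j\leq k+1$, the program is
\begin{align*}
&\text{minimize}\quad F\coloneqq\sum_{j=1}^{k+1}\mu^jH_j\tag{$\PP_k(r)$}\\
&\text{subject to}\quad\rho_2(w_j^\T X)\leq r,\quad w_j\in\W,\quad\theta_j\in[-1,2],\qquad j\in\{1,\ldots,k\}.
\end{align*}
Its objective does not depend on $\rho_2$ or $r$.

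The idea is as follows. The order of magnitude of $\min_{w\in\CC}G_j(\theta_{j-1},w)$ tells how far $\theta_{j-1}$ lies above the optimal value. The quadratic term in $H_{j+1}$ pushes $\theta_j$ upward until the last entry of $\Psi_j$ reaches that magnitude, which makes $\theta_j$ an estimate that is $B$ times better. The same quadratic terms make the objective jointly convex, as we check first.

\begin{lemma}\label{convex}
On $\W^k\times[-1,2]^k$, each $H_j$ is continuous and convex, with values in $[0,20M]$. For $1\leq j\leq k$, increasing $\theta_j$ by $h>0$ within $[-1,2]$ decreases $H_{j+1}$ by at least $Mh$. In particular, $F$ is continuous and convex, with values in $[0,1]$.
\end{lemma}

\begin{proof}
Fix $j\leq k$ and $t$, and let $a(\theta)\coloneqq\sigma((t-\theta)/\Delta_j-L)\in(0,1)$. The Hessian of $(\theta,y)\mapsto M(3-\theta)^2+a(\theta)y^2$ has lower right entry $2a>0$. Since $\sigma'=\sigma(1-\sigma)$, the Schur complement of this entry is
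\[
2M+y^2\Bigl(a''-\frac{2(a')^2}{a}\Bigr)=2M-\frac{y^2a(1-a)}{\Delta_j^2},
\]
which is positive for $y\in[0,1]$. So this function is convex on $\R\times[0,1]$. It is also nondecreasing in $y$, and therefore stays convex when $\phi_t(w)$ is substituted for $y$. As $\psi$ is convex, $H_j$ is a maximum of finitely many continuous convex functions. The function $H_{k+1}$ is a convex quadratic.

Next, $0\leq\Psi_j\leq1+3/\Delta_j\leq4M$, so that $0\leq H_j\leq20M$. The function $\Psi_{j+1}$ is $M$-Lipschitz in $\theta_j$, whereas the derivative of $M(3-\theta_j)^2$ is at most $-2M$ on $[-1,2]$. This gives the second statement. Finally, $F\leq20M\mu/(1-\mu)\leq1$.
\end{proof}

After the risk levels are minimized out, $(\PP_k(r))$ is thus a convex program of width $k$ with $s_0=1$. We now prove the first main result.

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{bracket} holds, and let $\delta\coloneqq\mu^{k+1}$. For every feasible point of $(\PP_k(r))$ whose objective value is within $\delta$ of the optimum, the portfolio $w_k$ is feasible for $(\PP(r))$ and satisfies
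\[
\phi_{p(r)+\eps}(w_k)\leq\eta.
\]
Moreover, for an absolute constant $C$,
\[
\log_2(1/\delta)\leq C\,\eps^{-1/k}\,k\bigl(k+\log(1/\eta)\bigr).
\]
With the distance gauge, $w_k$ lies within distance $2\eta$ of some $w\in\W$ with $g_1(w)\leq p(r)+\eps$. If, in addition, $g_1$ is $\Lambda$-Lipschitz on $\W$, then $g_1(w_k)\leq p(r)+\eps+2\Lambda\eta$.
\end{theorem}

\begin{proof}
Fix such a point, and let $w_0$ be an optimal solution of $(\PP(r))$. We show by induction on $j\in\{0,\ldots,k\}$ that
\begin{equation}\label{induction}
1-\sum_{i=0}^{j-1}\eps_i\leq\theta_j\leq p(r)+\eps_j,\qquad\phi_{\theta_j}(w_j)^2\leq\frac{\eta_{j+1}}2.
\end{equation}
For $j=0$, this follows from $\theta_0=\eps_0=1$ and $g_1(w_0)=p(r)\in[0,1]$. Let $j\geq1$ and suppose that \eqref{induction} holds for $j-1$. Write
\[
\theta\coloneqq\theta_{j-1},\qquad\Delta\coloneqq\Delta_j,\qquad s\coloneqq\frac{\theta_j-\theta}{\Delta}-L,
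\]
and note that $\eps_{j-1}=BL\Delta$.

\emph{Step 1: two upper bounds for $\Psi_j$.} Given $w\in\CC$, replace $(w_j,\theta_j)$ by $(w,\theta-\eps_{j-1})$. The new point is feasible because $\theta-\eps_{j-1}\geq1-\sum_{i\geq0}2^{-i}=-1$. Only $\Psi_j$ and $H_{j+1}$ are affected, and the last entry of $\Psi_j$ becomes $\eta_j\psi(-(B+1)L)\leq\beta$. By $\delta$-optimality and Lemma~\ref{convex}, the original point satisfies
\[
\Psi_j\leq\max\{\beta,G_j(\theta,w)\}+20M\mu+\delta\mu^{-j}\leq2\max\{\beta,G_j(\theta,w)\}.
\]
Take first $w=w_{j-1}$. The terms of $G_j(\theta,w)$ with $t\leq\theta$ are at most $e^{-L}$. Those with $t>\theta$ are at most $\eta_j/2$ by the induction hypothesis. Also, $\beta\leq e^{-L}\leq\eta_j/2$.

Take next $w=w_0$. The terms with $t\geq p(r)$ vanish, and the others are at most $e^{(p(r)-\theta)/\Delta-L}$. This number is at least $\beta$, since $\theta-p(r)\leq BL\Delta$. The two choices give
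\begin{equation}\label{twobounds}
\Psi_j\leq\eta_j,\qquad\Psi_j\leq2e^{(p(r)-\theta)/\Delta-L}.
\end{equation}

\emph{Step 2: the upper bound for $\theta_j$.} We have $\psi(s)\leq\Psi_j/\eta_j\leq1$. Hence, by \eqref{soft2} and \eqref{twobounds},
\[
e^s\leq\frac{2\Psi_j}{\eta_j}\leq\frac{4e^{-L}}{\eta_j}\,e^{(p(r)-\theta)/\Delta}\leq e^{(p(r)-\theta)/\Delta}.
\]
This means that $\theta_j\leq p(r)+L\Delta=p(r)+\eps_j$. In particular, $\theta_j\leq\frac32$.

\emph{Step 3: the last entry of $\Psi_j$ is nearly maximal.} We claim that
\begin{equation}\label{active}
\eta_j\psi(s)\geq\Psi_j/2.
\end{equation}
Suppose not, and increase $\theta_j$ by $\Delta\log2$, which keeps it below $2$. By \eqref{soft1}, the last entry of $\Psi_j$ at most doubles, so $\Psi_j$ does not change. By Lemma~\ref{convex}, $H_{j+1}$ decreases by at least $M\Delta\log2\geq(L/\eps)\log2>1$. Then $F$ decreases by more than $\mu^{j+1}\geq\delta$, a contradiction.

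\emph{Step 4: the remaining inequalities.} By \eqref{active}, $e^s\geq\psi(s)\geq\beta/(2\eta_j)\geq\beta$. Thus $s\geq-(B+1)L$, that is, $\theta_j\geq\theta-\eps_{j-1}$. This gives the lower bound for $\theta_j$ in \eqref{induction}. Let $t$ be the largest point of $\Delta\mathbb{Z}$ with $t\leq\theta_j$. By \eqref{soft1}, \eqref{soft2} and \eqref{active},
\[
\Psi_j\geq G_j(\theta,w_j)\geq\sigma(s-1)\,\phi_t(w_j)^2\geq\frac{\Psi_j}{4e\eta_j}\,\phi_{\theta_j}(w_j)^2.
\]
As $\Psi_j>0$, we get $\phi_{\theta_j}(w_j)^2\leq4e\eta_j\leq\eta_{j+1}/2$. This completes the induction.

For $j=k$, \eqref{induction} yields $\phi_{p(r)+\eps}(w_k)\leq\phi_{\theta_k}(w_k)\leq\eta$. Next,
\[
\log(1/\delta)=(k+1)\bigl((B+1)L+\log40+2\log L+2k\log B\bigr)=O(kBL),
\]
and $L=O(k+\log(1/\eta))$. The last two statements follow from the definition of the distance gauge, because $\eta<1$.
\end{proof}

\begin{remark}\label{evaluation}
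The objective can be evaluated without visiting the whole grid. In $G_j(\theta,w)$, the terms with $t<\theta-BL\Delta_j$ are smaller than $\beta$. For $a>0$, the terms with $t\geq\theta+(L+a)\Delta_j$ exceed the first of them by at most $e^{-a}$. Hence, $\Psi_j$ is determined up to $e^{-a}$ by $O(BL+a)$ values of the gauge. For $k=\lfloor\log_2(1/\eps)\rfloor$ and $\eta=\eps$, the program has $O(n\log(1/\eps))$ variables and requires $O(\log^2(1/\eps))$ bits, and its objective is evaluated to this precision from polylogarithmically many values of the gauge. We do not claim that solving it is faster than bisection.
\end{remark}

\subsection{A single dual problem}

In the convex case of \citet{ararat}, a portfolio is read off from the Lagrange multiplier of one dual problem. Theorem~\ref{thm1} gives an approximate version of this statement that needs neither convexity nor a constraint qualification. Let $\alpha_2$ be the minimal penalty function of $\rho_2$. Let $\bar F\colon\W^k\to[0,1]$ be the minimum of $F$ over the risk levels, and define the concave function
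\[
F_\ast(y_1,\ldots,y_k)\coloneqq\min_{w\in\W^k}\Bigl(\bar F(w)-\sum_{j=1}^ky_j^\T w_j\Bigr),\qquad y_1,\ldots,y_k\in\R^n.
\]

\begin{corollary}\label{dual}
Suppose that Assumption~\ref{bracket} holds. Then the problem
\begin{align*}
&\text{maximize}\quad F_\ast(y_1,\ldots,y_k)-\sum_{j=1}^k\alpha_2(V_j,r)\tag{$\DD_k(r)$}\\
&\text{subject to}\quad\E[V_jX]\leq y_j,\quad V_j\in L^q_+,\quad y_j\in\R^n,\qquad j\in\{1,\ldots,k\},
\end{align*}
has the same optimal value as $(\PP_k(r))$. Its inequality constraints admit optimal Lagrange multipliers $(w_1,\ldots,w_k)$, and all such multipliers satisfy $w_k\in\CC$ and $\phi_{p(r)+\eps}(w_k)\leq\eta$.
\end{corollary}

\begin{proof}
Since $F_\ast$ is nonincreasing, the optimal value of $(\DD_k(r))$ is
\[
\sup_{V_1,\ldots,V_k}\ \min_{w\in\W^k}\Bigl(\bar F(w)+\sum_{j=1}^k\bigl(\E[-V_jw_j^\T X]-\alpha_2(V_j,r)\bigr)\Bigr).
\]
Each $V_j$ may be restricted to the nonempty convex set on which $\alpha_2(\cdot,r)$ is finite. The expression is continuous and convex in $w$, and it is weakly upper semicontinuous and concave in $(V_1,\ldots,V_k)$. As $\W^k$ is compact, the minimax theorem \citep[Corollary~3.3]{sion} and \eqref{indicator} show that the value is $\min_{\CC^k}\bar F$.

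Now add $\sum_jw_j^\T(y_j-\E[V_jX])$, with $w_j\in\R^n_+$, to the objective of $(\DD_k(r))$ and maximize over all $y_j\in\R^n$ and $V_j\in L^q_+$. By the Fenchel--Moreau theorem and \eqref{indicator}, the result is $\bar F(w)$ if $w\in\CC^k$ and $+\infty$ otherwise. So the optimal multipliers are exactly the minimizers of $\bar F$ over $\CC^k$, and Theorem~\ref{thm1} applies to them.
\end{proof}

\section{Analysis of arbitrary convex reductions}\label{lower}

In this section, we show that the factor $\eps^{-1/k}$ cannot be improved. We construct one principal risk measure, a family of regulators indexed by binary strings, and a solver whose answers disclose only a few digits of the string for each copy of the constraint. Throughout, $r=0$, and $C$ denotes an absolute constant that may change from line to line.

\subsection{A market with five assets}

Let the probability space consist of five equally likely states, so that random variables are vectors in $\R^5$. We write points of $\R^4$ as $(x,u)$ with $x\in\R^3$ and $u\in\R$. Fix a simplex $\Sigma\subseteq\R^4$ that contains $\{(x,u)\mid|x|\leq1,\ 0\leq u\leq2\}$.

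\begin{lemma}\label{market}
There exist five positive returns $X_1,\ldots,X_5$, an affine bijection $w\mapsto(x,u)$ from $\W$ onto $\Sigma$, and $\kappa>0$ with the following property. For every affine function $A$ on $\R^4$ with $|\nabla A|\leq2$, there is a real-valued law-invariant convex risk measure $\varrho_A$ such that $\varrho_A(w^\T X)=\kappa A(x,u)$ for all $w\in\W$.
\end{lemma}

\begin{proof}
Let $\mathcal{Q}$ be the set of probability vectors $Q$ with $0<Q_1<\cdots<Q_5$. For $Q\in\mathcal{Q}$, let $S_Q(Y)$ be the maximum of $-Q^\T Y'$ over all permutations $Y'$ of $Y$. This is a law-invariant convex risk measure. By the rearrangement inequality, $S_Q(Y)=-Q^\T Y$ if $Y_1\geq\cdots\geq Y_5$.

Fix $Q^0\in\mathcal{Q}$ and a basis $e_1,\ldots,e_4$ of $\{e\in\R^5\mid\1^\T e=0\}$. The kernel of $Y\mapsto(-e_i^\T Y)_{i=1}^4$ consists of the constant vectors. Hence, this map is an isomorphism from $\{Y\mid(Q^0)^\T Y=0\}$ onto $\R^4$; let $U$ be its inverse. Choose $Y^0\in\R^5$ with entries so large and so widely spaced that $Y^0+U\zeta$ has positive decreasing entries for every $\zeta\in\Sigma$. Let $\zeta_1,\ldots,\zeta_5$ be the vertices of $\Sigma$, and put
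\[
X_i\coloneqq Y^0+U\zeta_i,\qquad(x,u)\coloneqq\sum_{i=1}^5w_i\zeta_i.
\]
If $\kappa$ is small, then $Q\coloneqq Q^0+\kappa\sum_{i=1}^4(\partial_iA)e_i$ belongs to $\mathcal{Q}$ whenever $|\nabla A|\leq2$. For this $Q$,
\[
S_Q(w^\T X)=-Q^\T Y^0+\kappa\bigl(A(x,u)-A(0)\bigr).
\]
Adding a constant to $S_Q$ gives $\varrho_A$.
\end{proof}

From now on, we identify $\W$ with $\Sigma$. Every nonempty compact convex subset of $\Sigma$ is the feasible set $\CC$ of some law-invariant convex risk measure $\rho_2$. Indeed, take $\rho_2\coloneqq\sup_A\varrho_A$ over the affine functions $A$ with $|\nabla A|=1$ whose maximum on that subset is zero.

By \citet{assouad}, the interval $[0,1]$ with the metric $|t-t'|^\gamma$, where $0<\gamma<1$, has a bi-Lipschitz embedding into $\R^d$ whenever $d>1/\gamma$. Taking $\gamma=\frac12$ and $d=3$, we obtain a map $y\colon[0,1]\to\R^3$ and a constant $c_0\in(0,1]$ such that $y(0)=0$ and
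\begin{equation}\label{snow}
c_0|t-t'|\leq|y(t)-y(t')|^2\leq|t-t'|,\qquad t,t'\in[0,1].
\end{equation}
For $t\in[0,1]$, let
\[
A_t(x,u)\coloneqq u-t-y(t)^\T x+\tfrac12|y(t)|^2,\qquad P_t\coloneqq\bigl(y(t),\,t+\tfrac12|y(t)|^2\bigr)\in\Sigma.
\]
With $h(s)\coloneqq\min\{s/2,2s\}$, the principal risk measure is
\begin{equation}\label{hard}
\rho_1(Y)\coloneqq\sup_{t\in[0,1]}\Bigl(t+h\bigl(\varrho_{A_t}(Y)/\kappa\bigr)\Bigr).
\end{equation}
Since $h$ is increasing and Lipschitz, $\rho_1$ is a real-valued, Lipschitz, law-invariant quasiconvex risk measure. On $\Sigma$, we have $g_1=\sup_t(t+h\circ A_t)$.

\begin{lemma}\label{value}
Let $t\in[0,1]$. If $P_t\in\CC$ and $A_t\geq0$ on $\CC$, then $p(0)=t$.
\end{lemma}

\begin{proof}
On $\CC$, we have $g_1\geq t+h\circ A_t\geq t$. For every $t'\in[0,1]$, \eqref{snow} gives
\[
A_{t'}(P_t)=t-t'+\tfrac12|y(t)-y(t')|^2\leq t-t'+\tfrac12|t-t'|.
\]
Considering the two signs of $t-t'$, we find $h(A_{t'}(P_t))\leq t-t'$. Hence, $g_1(P_t)\leq t$.
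\end{proof}

\subsection{A family of regulators}

Fix an integer $N\geq2$ and let $\lambda\coloneqq\frac12(1-\frac1N)$. For $\omega\in\{0,1\}^N$ and $0\leq d\leq N$, put
\[
t_\omega^d\coloneqq\sum_{j=1}^d\omega_j\lambda^j,\qquad t_\omega\coloneqq t_\omega^N\in[0,1],\qquad y_\omega\coloneqq y(t_\omega).
\]
If $\omega$ and $\omega'$ first differ at digit $d$, then
\begin{equation}\label{gap}
|t_\omega-t_{\omega'}|\geq\lambda^d-\frac{\lambda^{d+1}}{1-\lambda}\geq\frac{\lambda^d}{N}\geq\frac{2^{-N}}{4N}.
\end{equation}
Let $\chi\colon\R^3\to[0,1]$ be smooth, with $\chi(x)=1$ for $|x|\leq1$ and $\chi(x)=0$ for $|x|\geq2$. Fix an absolute constant $R\geq3$ with $R^2\geq6\sup\|\nabla^2\chi\|$, where $\|\cdot\|$ is the operator norm, and let $R_d\coloneqq R\lambda^{d/2}$. Define
\begin{gather*}
T_\omega(x)\coloneqq\sum_{d=1}^N\omega_d\lambda^d\,\chi\Bigl(\frac{x-y(t_\omega^{d-1})}{R_d}\Bigr),\qquad f_\omega(x)\coloneqq\tfrac12|x|^2+T_\omega(x),\\
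\CC^\omega\coloneqq\{(x,u)\in\Sigma\mid u\geq f_\omega(x)\}.
\end{gather*}

\begin{lemma}\label{family}
Let $\omega\in\{0,1\}^N$.
\begin{enumerate}[(i)]
\item If $1\leq d\leq N$ and $\omega'$ agrees with $\omega$ in the first $d-1$ digits, then $f_{\omega'}=f_\omega$ on the open set $\{x\mid|x-y_\omega|>3R_d\}$.
\item It holds $T_\omega(y_\omega)=t_\omega$ and $\nabla T_\omega(y_\omega)=0$. Moreover, $\|\nabla^2T_\omega\|\leq1$ on $\R^3$.
\item The function $f_\omega$ is convex, and the minimum of $g_1$ over $\CC^\omega$ is $t_\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega'$ be as in (i), and let $j\geq d$. Both $t_{\omega'}^{j-1}$ and $t_\omega$ lie in $[t_\omega^{d-1},t_\omega^{d-1}+2\lambda^d]$. By \eqref{snow},
\begin{equation}\label{centers}
|y(t_{\omega'}^{j-1})-y_\omega|\leq\sqrt2\,\lambda^{d/2}\leq R_d/2.
\end{equation}
So the $j$th term of $T_{\omega'}$ vanishes for $|x-y_\omega|\geq\frac52R_d$, and the same holds for $T_\omega$. The first $d-1$ terms of the two sums coincide. This proves (i).

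By \eqref{centers} with $\omega'=\omega$ and $j=d$, the $d$th term of $T_\omega$ equals $\omega_d\lambda^d$ for $|x-y_\omega|\leq R_d/2$. This gives the value and the gradient at $y_\omega$. The Hessian of this term has norm at most $\frac16$, and it vanishes unless $\frac12R_d\leq|x-y_\omega|\leq\frac52R_d$. Since $R_d/R_{d+1}\geq\sqrt2$, a given $x$ lies in at most six of these shells. This proves (ii).

By (ii), $f_\omega$ is convex, $P_{t_\omega}$ lies on its graph, and the tangent hyperplane at this point is $\{A_{t_\omega}=0\}$. Hence, $P_{t_\omega}\in\CC^\omega$ and $A_{t_\omega}\geq0$ on $\CC^\omega$, and Lemma~\ref{value} gives (iii).
\end{proof}

\subsection{A solver that discloses few digits}

Fix $b\geq1$ and a convex program $(s_0,F)$ of width $m\leq N$. We define its answer for each feasible set $\CC^\omega$. Let
\[
\nu\coloneqq\frac{2^{-b}}{4N},\qquad\mathcal{Z}\coloneqq\W_{\max\{s_0,\nu\}}^m,\qquad\tilde F(z)\coloneqq F(z)+\nu|z|^2.
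\]
Note that $|z|^2\leq m$ on $\mathcal{Z}$. Write $z_i=s_iw_i$ with $s_i=\1^\T z_i$, and let $(x_i,u_i)$ be the coordinates of $w_i$. The perspective $\Gamma_\omega(z_i)\coloneqq s_i(f_\omega(x_i)-u_i)$ is smooth and convex on $\{\1^\T z_i>0\}$.

Let $z$ be the unique minimizer of $\tilde F$ over $\mathcal{Z}$ subject to $\Gamma_\omega(z_i)\leq0$ for all $i$. Let $\bar z\in\mathcal{Z}$ be the point all of whose components equal the portfolio with coordinates $(0,2)$. Since $T_\omega\leq1$, we have $\Gamma_\omega(\bar z_i)\leq-1$, so Slater's condition holds. Hence, there are multipliers $\pi_i\geq0$ with $\pi_i\Gamma_\omega(z_i)=0$ such that $z$ minimizes $z'\mapsto\tilde F(z')+\sum_i\pi_i\Gamma_\omega(z_i')$ over $\mathcal{Z}$. Comparing with $\bar z$ gives
\begin{equation}\label{multbound}
\sum_{i=1}^m\pi_i\leq\tilde F(\bar z)-\tilde F(z)\leq2.
\end{equation}
As $\Gamma_\omega$ is differentiable and convex, the minimality of $z$ is equivalent to the statement that
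\begin{equation}\label{kkt}
z\text{ minimizes }z'\mapsto\tilde F(z')-\sum_{i=1}^mv_i^\T z_i'\text{ over }\mathcal{Z},\qquad\text{where }v_i\coloneqq-\pi_i\nabla\Gamma_\omega(z_i).
\end{equation}
The multiplier vectors form a closed convex set, and we choose the one of least norm. The \emph{answer for $\omega$} is $(z,v_1,\ldots,v_m)$. For a portfolio $w$ with coordinates $(x,u)$ and $s\geq0$, we have
\begin{equation}\label{tangent}
v_i^\T(sw)=\pi_is\bigl(u-f_\omega(x_i)-\nabla f_\omega(x_i)^\T(x-x_i)\bigr).
\end{equation}
In particular, $v_i^\T z_i=0$, and $v_i^\T w\geq0$ for all $w\in\CC^\omega$.

\begin{lemma}\label{solver}
The answer for $\omega$ satisfies \eqref{certificate}. If $f_{\omega'}=f_\omega$ in a neighborhood of each of $x_1,\ldots,x_m$, then the answers for $\omega$ and $\omega'$ coincide.
\end{lemma}

\begin{proof}
Let $\Phi(z')\coloneqq F(z')-\sum_iv_i^\T z_i'$, so that $\Phi(\bar z)\leq1$. For $z'\in\W_{s_0}^m$, the point $z''\coloneqq(1-\nu)z'+\nu\bar z$ belongs to $\mathcal{Z}$. By \eqref{kkt} and convexity,
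\[
F(z)-m\nu\leq\Phi(z'')\leq(1-\nu)\Phi(z')+\nu.
\]
Since $F(z)\geq0$ and $\nu\leq\frac12$, we get $\Phi(z')\geq F(z)-2(m+1)\nu\geq F(z)-2^{-b}$.

Feasibility, complementary slackness and \eqref{kkt} involve $f_\omega$ only through its values and gradients at $x_1,\ldots,x_m$. These conditions are sufficient for optimality. Under the hypothesis of the second statement, $\omega'$ therefore has the same minimizer and the same set of multipliers as $\omega$.
\end{proof}

The next proposition is the main step of the lower bound.

\begin{proposition}\label{types}
There is a number $K\leq CN^3b$, depending only on $N$ and $b$, with the following property. For every convex program of width $m\leq N$, the set $\{0,1\}^N$ can be partitioned into at most $K^m$ classes such that, if two strings $\omega\neq\omega'$ of the same class first differ at digit $d$, then all strings that agree with $\omega$ in the first $d-1$ digits receive the same answer.
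\end{proposition}

\begin{proof}
\emph{Step 1: the classes.} Let
\[
a_d\coloneqq\frac1{10}\Bigl(\frac{c_0\lambda^d}{N}\Bigr)^{1/2},\qquad J\coloneqq\Bigl\lceil\log_2\frac{900R^2N}{c_0}\Bigr\rceil,\qquad\gamma\coloneqq\frac{c_0}5,\qquad\tau_0\coloneqq\frac{c_1\nu^32^{-N}}{N^2},
\]
where the absolute constant $c_1\in(0,1]$ is chosen in Step~4. Then $3R_{d+J}\leq a_d$ and $2^J\leq CN$. From $\omega$ and its answer, we record three items for each $i\in\{1,\ldots,m\}$:
\begin{enumerate}[(a)]
\item the largest $d\in\{1,\ldots,N\}$ with $|x_i-y_\omega|\leq a_d$, denoted by $d_i$, where $d_i\coloneqq0$ if there is none;
\item the digits $\omega_d$ with $d_i<d\leq\min\{d_i+J,N\}$;
\item which of the intervals $[0,\tau_0]$ and $(\tau_0(1+\gamma)^{j-1},\tau_0(1+\gamma)^j]$, $j\geq1$, contains $\tau_i\coloneqq\pi_i/s_i$.
\end{enumerate}
By \eqref{multbound}, $\tau_i\leq2/\nu$. So item (c) takes at most $C(b+N)$ values, and the three items together take at most $K\coloneqq CN^3b$ values. Two strings are in the same class if all their records coincide.

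Let $\omega\neq\omega'$ be in the same class and first differ at digit $d$. We mark the quantities that belong to $\omega'$ with a prime. By (b), each index $i$ has either $d\leq d_i$ or $d>d_i+J$. In the first case, we call $i$ \emph{near}, and we have
\[
|x_i-y_\omega|\leq a_d,\qquad|x_i'-y_{\omega'}|\leq a_d.
\]
In the second case, we call $i$ \emph{far}. Then $a_{d_i+1}\geq3R_d$, so that
\[
|x_i-y_\omega|>3R_d,\qquad|x_i'-y_{\omega'}|>3R_d.
\]
If all indices are far, then the conclusion follows from Lemma~\ref{family}(i) and Lemma~\ref{solver}. It remains to show that no index is near. This statement is symmetric in $\omega$ and $\omega'$, so we may assume that $D\coloneqq t_\omega-t_{\omega'}>0$.

\emph{Step 2: monotonicity.} By \eqref{kkt}, the identities $v_i^\T z_i=0$ and the strong convexity of $\tilde F$,
\[
\tilde F(z')-\sum_{i=1}^mv_i^\T z_i'\geq\tilde F(z)+\nu|z-z'|^2.
\]
Adding the same inequality with $\omega$ and $\omega'$ exchanged gives
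\begin{equation}\label{monotone}
2\nu|z-z'|^2+\sum_{i=1}^mI_i\leq0,\qquad\text{where }I_i\coloneqq(v_i')^\T z_i+v_i^\T z_i'.
\end{equation}
If $i$ is far, then $f_\omega$ and $f_{\omega'}$ agree at $x_i$ and at $x_i'$. Thus $w_i\in\CC^{\omega'}$ and $w_i'\in\CC^\omega$, and $I_i\geq0$.

\emph{Step 3: near indices.} Let $i$ be near, and put $\xi\coloneqq|y_\omega-y_{\omega'}|$. By \eqref{snow} and \eqref{gap}, $\xi^2\geq c_0D\geq100a_d^2$. Hence, $x_i$ and $x_i'$ are within $\xi/10$ of $y_\omega$ and $y_{\omega'}$, respectively, and $|x_i-x_i'|\geq\frac45\xi$. By Lemma~\ref{family}(ii),
\[
|T_\omega(x_i)-t_\omega|\leq\frac{\xi^2}{200},\qquad|\nabla T_\omega(x_i)|\leq\frac{\xi}{10},
\]
and likewise for $\omega'$ at $x_i'$. Therefore,
\begin{align*}
&f_\omega(x_i)-f_{\omega'}(x_i')-\nabla f_{\omega'}(x_i')^\T(x_i-x_i')\\
&\qquad=\tfrac12|x_i-x_i'|^2+T_\omega(x_i)-T_{\omega'}(x_i')-\nabla T_{\omega'}(x_i')^\T(x_i-x_i')\\
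&\qquad\geq D+\tfrac12|x_i-x_i'|^2-\frac{\xi}{10}|x_i-x_i'|-\frac{\xi^2}{100}\ \geq\ D+\frac{\xi^2}5\ \geq\ (1+\gamma)D.
\end{align*}
With $\omega$ and $\omega'$ exchanged, the same calculation gives the lower bound $-D+\xi^2/5\geq-D$. Using \eqref{tangent}, $u_i\geq f_\omega(x_i)$ and $u_i'\geq f_{\omega'}(x_i')$, we obtain
\[
I_i\geq(1+\gamma)D\,\pi_i's_i-D\,\pi_is_i'=D\,s_is_i'\bigl((1+\gamma)\tau_i'-\tau_i\bigr).
\]
By (c), either $\tau_i\leq(1+\gamma)\tau_i'$ or $\tau_i\leq\tau_0$. Since $Ds_is_i'\leq1$, it follows that $I_i\geq-\tau_0$.

\emph{Step 4: conclusion.} By Steps 2 and 3, \eqref{monotone} yields $2\nu|z-z'|^2\leq N\tau_0$. Suppose that some index $i$ is near. The map $z_i\mapsto x_i$ is a fixed linear map divided by $\1^\T z_i$, so it is $(C/\nu)$-Lipschitz on the convex set $\W_\nu$. By \eqref{gap}, $|x_i-x_i'|^2\geq\frac{16}{25}\xi^2\geq\frac4{25}c_02^{-N}/N$. Hence,
\[
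|z-z'|^2\geq\frac{c_1\nu^22^{-N}}{N}
\]
for an absolute constant $c_1\in(0,1]$, which is the one we use in $\tau_0$. This gives $2\nu|z-z'|^2\geq2N\tau_0$, a contradiction.
\end{proof}

\subsection{Second main result: establishing the lower bound}

\begin{theorem}\label{thm2}
Consider the market of Lemma~\ref{market} and the Lipschitz, law-invariant quasiconvex risk measure $\rho_1$ in \eqref{hard}. There is an absolute constant $c>0$ such that the following holds for all $\eps\in(0,\frac12]$, $b\geq1$ and integers $k\geq1$. Suppose that a reduction of total width $k$ succeeds with accuracy $\eps$, with probability at least $\frac12$, for every law-invariant convex risk measure $\rho_2$ with $p(0)\in[0,1]$ and every $b$-bit solver. Then
\[
b\geq\frac{c\,\eps^{-1/k}}{\log^5(1/\eps)}.
\]
The same bound holds if the reduction only has to output a number in $[p(0),p(0)+\eps]$.
\end{theorem}

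\begin{proof}
A successful portfolio $w$ provides the number $g_1(w)$, so it suffices to prove the last statement. For $\eps\geq1/32$, the bound follows from $b\geq1$ if $c$ is small. Otherwise, let $N\geq2$ be the largest integer with $4N2^N<1/\eps$. Then $N\leq\log_2(1/\eps)$ and $2^{N-1}\geq1/(32N\eps)$. By \eqref{gap}, the intervals $[t_\omega,t_\omega+\eps]$ are pairwise disjoint.

Let $K$ be as in Proposition~\ref{types}, and put $\ell\coloneqq\lceil\log_2(8NK)\rceil$. We claim that $k\ell\geq N-1$. Suppose instead that $k\ell\leq N-2$. Then the reduction submits at most $N$ programs, each of width at most $N$. Draw $\omega$ uniformly from $\{0,1\}^N$, let $\rho_2$ have the feasible set $\CC^\omega$, and give the answers constructed above, which are valid by Lemma~\ref{solver}. Fix the random numbers of the reduction.

We expose the digits of $\omega$ in blocks, in such a way that all answers given so far are determined by the exposed digits. Suppose that this holds after $d_0$ digits. Then the next program is also determined; let $m$ be its width. Expose the next $m\ell$ digits. Call the resulting prefix \emph{bad} if the strings that begin with it do not all receive the same answer to this program. We stop at a bad prefix and continue otherwise.

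At most $K^m$ of the $2^{m\ell}$ possible prefixes are bad. Indeed, choose one string beginning with each bad prefix. If two of these strings were in the same class, then they would first differ at a digit $d\leq d_0+m\ell$, and Proposition~\ref{types} would show that their prefixes are not bad. Hence, the conditional probability of a bad prefix is at most $(K2^{-\ell})^m\leq1/(8N)$. The probability that one ever occurs is at most $\frac18$.

If no bad prefix occurs, then the output is determined by the exposed digits, of which there are at most $k\ell\leq N-2$. Given these digits, $\omega$ is uniform on at least four strings, and the output is correct for at most one of them. So the probability of success is at most $\frac18+\frac14<\frac12$. Averaging over the random numbers, we find a string $\omega$ for which the reduction succeeds with probability less than $\frac12$. This contradiction proves the claim.

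Consequently,
\[
CN^4b\geq16NK\geq2^\ell\geq2^{(N-1)/k}\geq(32N\eps)^{-1/k}\geq\frac{\eps^{-1/k}}{32N},
\]
and the result follows from $N\leq\log_2(1/\eps)$.
\end{proof}

We now combine the two main results. Given $\rho_1$ and $X$, let $b^\ast(k,\eps)$ be the infimum of all $b\geq1$ for which some reduction of total width $k$ succeeds with accuracy $\eps$, with probability at least $\frac12$, for all $\rho_2,r$ satisfying Assumption~\ref{bracket} and all $b$-bit solvers.

\begin{corollary}\label{tradeoff}
Let $\eps\in(0,\frac12]$ and $k\geq1$. If $g_1$ is $\Lambda$-Lipschitz on $\W$ with $\Lambda\geq1$, then
\[
b^\ast(k,\eps)\leq C\,\eps^{-1/k}\log^2(\Lambda/\eps),
\]
and this bound is attained by a deterministic reduction that submits one program. For the market and the risk measure of Theorem~\ref{thm2},
\[
c\,\eps^{-1/k}\log^{-5}(1/\eps)\leq b^\ast(k,\eps)\leq C\,\eps^{-1/k}\log^2(1/\eps).
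\]
For this example and $b=\log^a(1/\eps)$ with fixed $a\geq3$, the least sufficient total width is of order $\log(1/\eps)/\log\log(1/\eps)$ as $\eps\to0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm1} with the distance gauge, accuracy $\eps/2$, tolerance $\eta=\eps/(4\Lambda)$ and width $k'\coloneqq\min\{k,\lfloor\log_2(2/\eps)\rfloor\}$. Since $(\eps/2)^{-1/k'}\leq4\eps^{-1/k}$, this gives the upper bounds. The lower bound is Theorem~\ref{thm2}.

For the last statement, the choice $k=\lceil2\log(1/\eps)/\log\log(1/\eps)\rceil$ gives $b^\ast(k,\eps)\leq C\log^{5/2}(1/\eps)$, which is less than $b$ for small $\eps$. Conversely, Theorem~\ref{thm2} forces $\log(1/\eps)/k\leq(a+5)\log\log(1/\eps)+\log(1/c)$.
\end{proof}

\begin{remark}\label{exact}
The risk measure \eqref{hard} has no exact reformulation of Charnes--Cooper type with finitely many copies of the constraint. More precisely, there are no $k$, $s_0$ and continuous convex $F\colon\W_{s_0}^k\to\R$ whose minimum over $\CC_{s_0}^k$ equals $p(0)$ for all the regulators in Theorem~\ref{thm2}. Otherwise, after normalizing $F$, one call with $b=O(\log(1/\eps))$ would give a number in $[p(0),p(0)+\eps]$ for every $\eps$.
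\end{remark}

\section{Examples}\label{examples}

In this section, we specialize the upper bound to a standard class of risk measures and carry the lower bound over to a standard class of quasiconvex programs.

\subsection{Cash-subadditive risk measures}\label{cash}

Suppose that $X$ is bounded and that $\rho_1(m_0)\leq0$ for some constant $m_0$. For $t\in[0,2]$, the capital needed to bring a portfolio to risk level $t$ is
\[
\pi_t(w)\coloneqq\min\{m\geq0\mid\rho_1(w^\T X+m)\leq t\}.
\]
The minimum is attained by lower semicontinuity. The function $\pi_t$ is convex because the acceptance sets are convex. By monotonicity and the boundedness of $X$, it is Lipschitz, and it is bounded by a constant $D>0$ that does not depend on $t$. Hence, $\phi_t\coloneqq\pi_t/D$ defines a gauge. With this gauge, Theorem~\ref{thm1} gives a feasible portfolio $w_k$ such that
\[
\rho_1(w_k^\T X+D\eta)\leq p(r)+\eps.
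\]
Thus, $w_k$ reaches the target level after a cash injection of at most $D\eta$, and the required precision grows only logarithmically in $1/\eta$. Suppose further that $\rho_1$ is \emph{cash-subadditive} as in \citet{cerreia}, that is, $\rho_1(Y+m)\geq\rho_1(Y)-m$ for $m\geq0$. Then $g_1(w_k)\leq p(r)+\eps+D\eta$.

\subsection{Maxima of linear ratios}

One linear ratio with a positive denominator is minimized by one convex program \citep{cc}. The maximum of many such ratios, the problem of \citet{cfs}, is subject to our lower bound. Given $\eps<1/32$, take $N$ as in the proof of Theorem~\ref{thm2} and consider
\[
\text{minimize }\ \max_{\omega\in\{0,1\}^N}\frac{t_\omega\zeta_\omega+A_{t_\omega}(x,u)}{\zeta_\omega}\qquad\text{subject to }\ (x,u)\in\CC,\quad\zeta\in\bigl[\tfrac12,2\bigr]^{\{0,1\}^N}.
\]
This problem has fewer than $1/\eps$ ratios, and all denominators lie in $[\frac12,2]$. Minimizing over $\zeta$ leaves the objective $\max_\omega(t_\omega+h\circ A_{t_\omega})$. By the proof of Lemma~\ref{value}, the optimal value for $\CC=\CC^\omega$ is $t_\omega$. This is the only property of the objective used in the proof of Theorem~\ref{thm2}. Hence, a reduction of total width $k$ that solves this problem to accuracy $\eps$, with probability at least $\frac12$ for each set $\CC^\omega$ and each $b$-bit solver, also requires $b\geq c\,\eps^{-1/k}/\log^5(1/\eps)$.

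\end{document}
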